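# Capacity-free sample sizes for Monte-Carlo resource allocation in stochastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Resources in an unreliable network are often allocated by optimizing over a random sample of failures. Hauskrecht and Singliar bounded the required sample size by $O(n\log(dK/\epsilon)\,q^2/\epsilon^2)$. Here $n$ is the number of allocation variables, $d$ is their range, $K$ is a Lipschitz constant, and $q$ is the largest effect of failures on the value. We determine how far this bound can be improved for their single-commodity transportation problem, in the worst case over failure distributions, at a fixed high confidence level, for large $n$ and small $\epsilon/q$. Evaluating all allocations at once takes $\Theta(n\log n\;q^2/\epsilon^2)$ samples. Making every sample optimum $\epsilon$-optimal at one price vector takes $\Theta(nq^2/\epsilon^2+n\log n\;q/\epsilon)$ samples. The upper bounds are free of capacities, prices and network size. The lower bounds use networks of polynomial size with dependent failures.

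## 1 Introduction

Contracts in a supply network are signed before it is known which connections will work. The expected value of a contract involves exponentially many failure configurations, so the expectation is commonly replaced by a sample average. Each sampled configuration adds a copy of the network to the resulting linear program, which makes the sample size important.

Hauskrecht and Singliar [1] analyzed this method by placing a grid on the allocation space. Similar bounds appear in [2, 3]. The grid introduces a factor $\log(dK/\epsilon)$, which grows with capacities and prices even when failures have little effect.

Later work has concentrated on general convex or Lipschitz objectives. Linear dependence on the dimension is necessary for sample averages [4, 5]. Carmon, Livni and Yehudayoff [6] showed that under convexity the grid term is multiplied only by $1/\epsilon$. Cheng et al. [7] give a recent account that includes integer variables. These upper bounds still involve the Lipschitz constant. That constant can be avoided by counting linear pieces, as in [8, 9], but for the transportation problem the count gives $O(n^2q^2/\epsilon^2)$.

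In this work we show that the right complexity parameter for the transportation problem is $n\log n$, where $n$ counts producers and consumers only. We also treat an extension with nonnegative integer link costs and integer return prices between $0$ and $\Lambda$. For large $n$, small $\epsilon/q$ and error probability $1/10$, the worst-case sample sizes are as follows.

| Task | Sample size |
|---|---|
| Evaluate all allocations, or optimize for all first-stage prices with one sample | $\Theta(n\log n\;q^2/\epsilon^2)$ |
| Make every sample optimum $\epsilon$-optimal at one price vector | $\Theta(nq^2/\epsilon^2+n\log n\;q/\epsilon)$ |
| Evaluate all allocations, with link costs | $\Theta(n\log(n\Lambda)\,q^2/\epsilon^2)$ |

When $\epsilon/q\ge n^{-1/8}$, the evaluation lower bound in the first row holds even if configurations from the support are selected and weighted by hand. All lower bounds use dependent failures. The lower bound in the second row allows the worst choice among tied optima.

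We first state the problem and its dual. We then prove the upper bounds, and finally construct the networks that match them.

## 2 Two-stage network allocation problem

A directed network has $n\ge2$ *terminals*, each a producer or a consumer, and any number of regular nodes. Links have capacities. A failure configuration $s$ specifies which links work. It has an arbitrary distribution with support $S$.

In the first stage we choose $x\in X=\prod_i[0,d_i]$ and receive a linear value $f_1(x)$: sales to consumers minus purchases from producers, at the first-stage prices. In the second stage we choose a flow on the working links, with throughput $0\le y_i\le x_i$ at terminal $i$. For deterministic return prices $r_i$, its value is

$$f_2(x,s)=\max\Big[\sum_{\text{producers}}r_i(x_i-y_i)-\sum_{\text{consumers}}r_i(x_i-y_i)-\text{link costs}\Big].$$

We consider two models.

- The **basic model** is that of [1]. There are no link costs, and the $r_i$ are arbitrary real numbers. Here we put $\Lambda=1$.
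- In the **costed model**, unit link costs are nonnegative integers and $r_i\in\{0,\dots,\Lambda\}$, with $\Lambda\ge1$.

Write $E_N$ for the average over $N$ independent configurations. Put $Q=f_1+Ef_2$ and $Q_N=f_1+E_Nf_2$. The *regret* of $x$ is $\max Q-Q(x)$. As in [1], errors are measured against

$$q=\max_{x\in X}\ \max_{s,s'\in S}\,[f_2(x,s)-f_2(x,s')].$$

The letters $c,C$ denote positive absolute constants, and $z(A)=\sum_{i\in A}z_i$.

**Dual formulation.** We may assume that each terminal is attached to the rest of the network by one reliable, cost-free link of capacity $d_i$. Let $W(x,s)$ be $f_2(x,s)$ without the terms $\pm r_ix_i$. For terminal potentials $\pi\in\mathbb R^n$, define

$$H_s(\pi)=\min\sum_{uv\text{ working}}\mathrm{cap}_{uv}\,(\pi_v-\pi_u-\mathrm{cost}_{uv})_+ ,$$

where the minimum is over potentials at the regular nodes.

Let $\Theta$ be the set of return prices in the basic model, and $\{0,\dots,\Lambda\}$ in the costed model. Let $\Pi$ consist of the $\pi\in\Theta^n$ with $\pi_i\ge r_i$ at producers and $\pi_i\le r_i$ at consumers. Then

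$$W(x,s)=\min_{\pi\in\Pi}\Big[H_s(\pi)+\sum_i x_i|\pi_i-r_i|\Big].\tag{1}$$

Indeed, linear programming duality gives a minimum over all real potentials, with terminal terms $x_i(\pi_i-r_i)_+$ at producers and $x_i(r_i-\pi_i)_+$ at consumers. Clipping all potentials to $[\min\Theta,\max\Theta]$ increases no term. Neither does raising a producer's potential to $r_i$ or lowering a consumer's potential to $r_i$. Finally, round every potential to an adjacent element of $\Theta$, without bias, using one common random threshold. The rounding is monotone, and in the costed model it commutes with integer shifts. No argument of $(\cdot)_+$ reverses its sign, so the expected objective is unchanged.

Conversely, for $\pi\in\Pi$,

$$H_s(\pi)=\max_{x\in X}\Big[W(x,s)-\sum_i x_i|\pi_i-r_i|\Big].\tag{2}$$

On the right it is optimal to take $x=y$. This leaves the most profitable flow at terminal prices $\pi$, whose dual is the definition of $H_s(\pi)$. In particular, $|H_s-H_{s'}|\le q$ on $\Pi$.

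**Objective.** Fix $s_0\in S$ and let $G(x,s)=f_2(x,s)-f_2(x,s_0)$. Then $Q_N(x)-Q(x)=(E_N-E)G(x,\cdot)$. We want to show that there are few essentially different functions $G(x,\cdot)$, however large $X$ is.

## 3 Monte-Carlo approximations

### 3.1 Evaluation of all allocations

A *lattice* of sets is a family closed under union and intersection. A function $g$ on it is *submodular* if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$.

Our tool is a quantitative form of the classical uncrossing argument, in which one chain serves all scales at once. Goemans, Gupta and Jaillet [10] use related estimates on generated lattices for a different purpose.

**Lemma 1** *Let $g\ge0$ be submodular on a lattice $\mathcal D$ of subsets of an $m$-element set. There is a chain $\mathcal C\subseteq\mathcal D$ such that, for every $A\in\mathcal D$ and every set function $e$ that is affine in the indicator vector,*

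$$|e(A)|\le\sum_{B\in\mathcal C:\ g(B)\le m^2g(A)}|e(B)|.$$

**Proof.** Let $\mathcal L_t$ be the lattice generated by the sets with $g\le t$. Each of its members is a union of intersections of generators. After redundant terms are deleted, the union and each intersection have at most $m$ terms. Since $g\ge0$, both $g(A\cup B)$ and $g(A\cap B)$ are at most $g(A)+g(B)$. Hence $g\le m^2t$ on $\mathcal L_t$.

Run through the values $t$ of $g$ in increasing order, each time extending the current chain to a maximal chain of $\mathcal L_t$. Let $\mathcal C$ be the final chain.

Given $A$, let $B_0\subset\dots\subset B_k$ be the chain at $t=g(A)$. By maximality, $B_0\subseteq A\subseteq B_k$, and $(A\cap B_a)\cup B_{a-1}$ is either $B_{a-1}$ or $B_a$. So for some index set $I$,

$$\mathbf 1_A=\mathbf 1_{B_0}+\sum_{a\in I}(\mathbf 1_{B_a}-\mathbf 1_{B_{a-1}}).$$

This is an affine combination with coefficients in $\{0,\pm1\}$. Applying $e$ proves the claim. ∎

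A chain has at most $m+1$ members, and there are at most $m!\,2^{m+1}$ chains. This count is the source of the factor $\log n$.

**Lemma 2** *In both models, for $0<\epsilon\le q$, the set $X$ splits into at most $(Cn\Lambda q/\epsilon)^{Cn}$ classes such that $|G(x,s)-G(x',s)|\le\epsilon$ for all $s\in S$ whenever $x,x'$ are in the same class.*

**Proof.** Define the slack

$$g_x(\pi)=H_{s_0}(\pi)+\sum_i x_i|\pi_i-r_i|-W(x,s_0).$$

By (1), its minimum over $\Pi$ is zero, and

$$G(x,s)=\min_{\pi\in\Pi}\,[g_x(\pi)+H_s(\pi)-H_{s_0}(\pi)].$$

By (2), any minimizer here has $g_x(\pi)\le2q$. It therefore suffices to give each $x$ a *signature* such that allocations with equal signatures satisfy

$$g_x(\pi)\le2q\quad\Longrightarrow\quad|g_{x'}(\pi)-g_x(\pi)|\le\epsilon.\tag{3}$$

This gives $G(x',s)\le G(x,s)+\epsilon$, and the reverse inequality follows by symmetry.

*Basic model.* Let $\Theta=\{\theta_0<\dots<\theta_J\}$, where $J<n$. If $J=0$ then $G=0$, so assume $J\ge1$. For $1\le j\le J$ put $\lambda_j=\theta_j-\theta_{j-1}$ and $A_j(\pi)=\{i:\pi_i<\theta_j\}$. Let $\kappa(A)$ be the minimum capacity, in configuration $s_0$, of a cut from the terminals in $A$ to the other terminals. This function is submodular, and

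$$H_{s_0}(\pi)=\sum_j\lambda_j\,\kappa(A_j(\pi)).$$

To get "$\ge$", integrate the cuts $\{v:\pi_v<\theta\}$ over $\theta$. To get "$\le$", note that the profit of a flow at prices $\pi$ is the sum over $j$ of $\lambda_j$ times the net flow out of $A_j(\pi)$.

Set $z_i=x_i$ at producers and $z_i=-x_i$ at consumers. Up to a term independent of $\pi$, the slack $g_x(\pi)$ equals $\sum_j\lambda_j[\kappa(A_j)-z(A_j)]$.

Let $\mathcal I_j$ be the family of terminal sets that contain every consumer with $r_i<\theta_j$ and no producer with $r_i\ge\theta_j$. Members of $\Pi$ correspond exactly to nested sequences $A_1\subseteq\dots\subseteq A_J$ with $A_j\in\mathcal I_j$.

Introduce new elements $1',\dots,J'$, and identify a pair $(j,A)$, where $A\in\mathcal I_j$, with $A\cup\{1',\dots,j'\}$. If $l\le j$, $B\in\mathcal I_l$ and $A\in\mathcal I_j$, then $A\cap B\in\mathcal I_l$ and $A\cup B\in\mathcal I_j$. The pairs thus form a lattice on $m=n+J<2n$ elements. On it define

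$$\hat g_x(j,A)=\kappa(A)-z(A)-\min_{B\in\mathcal I_j}[\kappa(B)-z(B)].$$

Any function of $j$ alone is affine in the indicators of the new elements. So $\hat g_x$ is nonnegative and submodular, and $\hat g_{x'}-\hat g_x$ is affine in the indicator vector. Each level $j$ contains a zero of $\hat g_x$, and taking successive unions makes these zeros nested. Consequently,

$$g_x(\pi)=\sum_j\lambda_j\,\hat g_x(j,A_j(\pi)).$$

Let $\eta=\epsilon/(J(m+1))$. Cut $[0,\infty)$ into half-open intervals at all the points

$$a\eta/\lambda_j,\qquad 1\le j\le J,\quad a=0,1,\dots,\lceil2m^2q/\eta\rceil+1.$$

The signature of $x$ consists of the chain that Lemma 1 gives for $\hat g_x$, together with the interval containing $\hat g_x(B)$ for each chain member $B$. There are $O(n^5q/\epsilon)$ intervals, so the number of signatures is as claimed.

Suppose that $x,x'$ have equal signatures and $g_x(\pi)\le2q$. Then $\hat g_x(j,A_j(\pi))\le2q/\lambda_j$ for every $j$. On chain members with $\hat g_x\le2m^2q/\lambda_j$, the functions $\hat g_x$ and $\hat g_{x'}$ differ by at most $\eta/\lambda_j$. By Lemma 1, they differ by at most $(m+1)\eta/\lambda_j$ at $(j,A_j(\pi))$. Multiplying by $\lambda_j$ and summing gives (3).

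*Costed model.* The function $H_{s_0}$ is submodular under coordinatewise maximum $\vee$ and minimum $\wedge$. It is also unchanged when a constant is added to all potentials. Hence, for $\pi,\pi'\in\Pi$ and integers $\alpha\ge0$,

$$g_x((\pi-\alpha\mathbf 1)\vee\pi')+g_x(\pi\wedge(\pi'+\alpha\mathbf 1))\le g_x(\pi)+g_x(\pi').\tag{4}$$

Both points on the left lie in $\Pi$. This property is known as $L^\natural$-convexity [11].

Fix a zero $\pi^*$ of $g_x$. For $\pi\in\Pi$ and $1\le\alpha\le\Lambda$, put $B^\pm_\alpha=\{i:\pm(\pi_i-\pi_i^*)\ge\alpha\}$. Then $\pi-\pi^*=\sum_\alpha(\mathbf 1_{B^+_\alpha}-\mathbf 1_{B^-_\alpha})$, and

$$\pi^*+\mathbf 1_{B^+_\alpha}=\big((\pi-(\alpha-1)\mathbf 1)\vee\pi^*\big)\wedge(\pi^*+\mathbf 1).$$

Two applications of (4) give $g_x(\pi^*+\mathbf 1_{B^+_\alpha})\le g_x(\pi)$. Symmetrically, $g_x(\pi^*-\mathbf 1_{B^-_\alpha})\le g_x(\pi)$.

Apply Lemma 1 to the two functions $B\mapsto g_x(\pi^*\pm\mathbf 1_B)$, each on the lattice of sets for which its argument is in $\Pi$. The signature consists of $\pi^*$, the two chains, and their slack values rounded down to multiples of $\eta=\epsilon/(2\Lambda(n+1))$. Values above $2n^2q$ are recorded only as "large". The number of signatures is again as claimed.

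For equal signatures, $g_{x'}-g_x$ is affine on $\Pi$ and vanishes at $\pi^*$. If $g_x(\pi)\le2q$, Lemma 1 bounds its absolute value by $(n+1)\eta$ at each of the $2\Lambda$ points $\pi^*\pm\mathbf 1_{B^\pm_\alpha}$. Summing gives (3). ∎

**Sample complexity analysis.** The classes now take the place of the grid.

**Theorem 1** *In both models, let $\Delta_N=\max_{x\in X}|Q_N(x)-Q(x)|$. Then:*

- *$P\big(\Delta_N\ge Cq\sqrt{n\log(n\Lambda)/N}+t\big)\le e^{-2Nt^2/q^2}$ for $t>0$.*
- *$\Delta_N\le\epsilon$ with probability at least $1-\delta$ once $N\ge C\frac{q^2}{\epsilon^2}\big[n\log(n\Lambda)+\log\frac1\delta\big]$.*

**Proof.** By Hoeffding's inequality, the process $(E_N-E)G(x,\cdot)$ has sub-Gaussian increments for the distance $\max_s|G(x,s)-G(x',s)|/\sqrt N$. Also $|G|\le q$. Dudley's entropy bound [12] and Lemma 2 give

$$E\Delta_N\le\frac C{\sqrt N}\int_0^q\sqrt{n\log(Cn\Lambda q/u)}\,du\le Cq\sqrt{\frac{n\log(n\Lambda)}N}.$$

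Changing one sample changes $\Delta_N$ by at most $q/N$. The bounded differences inequality [12] gives the first claim, and the second follows. ∎

### 3.2 Optimization at one price vector

If the first-stage prices are fixed before sampling, the logarithm leaves the $1/\epsilon^2$ term. The proof combines Lemma 2 with the truncated Bregman decomposition of [6].

**Theorem 2** *In the basic model, fix the first-stage prices and let $0<\epsilon\le q$. With probability at least $1-\delta$, every maximizer of $Q_N$ has regret less than $\epsilon$, provided*

$$N\ge C\Big[\frac{q^2}{\epsilon^2}\Big(n+\log\frac1\delta\Big)+\frac q\epsilon\,n\log n\Big].$$

**Proof.** Let $F=f_1+f_2$, let $x^*$ maximize $Q$, and put $Z_x(s)=F(x^*,s)-F(x,s)$. Let $R$ be the set of allocations with regret exactly $\epsilon$. Suppose that a maximizer of $Q_N$ has regret at least $\epsilon$. By concavity, the segment from it to $x^*$ contains some $x\in R$ with $E_NZ_x\le0$. We exclude this event.

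The functions $F(\cdot,s)$ are concave and polyhedral on $X$. They therefore have supergradients $\gamma_s$ at $x^*$, relative to $X$, with $E\gamma_s=0$. For $x\in R$ we have $|Z_x|\le3q$ and $Z_x(s)\ge\gamma_s\cdot(x^*-x)$.

Let $Y_x(s)$ be $\gamma_s\cdot(x^*-x)$ clipped to $[-3q,3q]$. For $x\in R$ only the lower clipping acts. Thus $EY_x\ge0$, and $T_x=Z_x-Y_x$ takes values in $[0,6q]$.

A class of $[0,1]$-valued functions of pseudo-dimension at most $n$ has uniform deviation at most $C\sqrt{(n+\log(1/\delta))/N}$ with probability $1-\delta$ [13]. The $Y_x$ are clipped members of a linear space of dimension at most $n$, so this result applies. With probability $1-\delta/2$, all of them satisfy $E_NY_x\ge EY_x-\epsilon/16$.

For fixed $x\in R$ we have $Ee^{-T_x/(6q)}\le e^{-ET_x/(12q)}$. Markov's inequality gives

$$P\big(E_NT_x\le ET_x/2-\epsilon/16\big)\le e^{-N\epsilon/(96q)}.$$

Apply Lemma 2 at accuracy $\epsilon/8$, and choose one point of $R$ from each class that meets $R$. Since $\log(q/\epsilon)\le q/\epsilon$, our sample size makes the union bound over these points at most $\delta/2$. Outside the two bad events, each chosen point satisfies

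$$E_NZ_x\ge(EY_x+ET_x)/2-\epsilon/8=3\epsilon/8.$$

For $x,x'\in R$, the function $Z_x-Z_{x'}$ is $G(x',\cdot)-G(x,\cdot)$ minus its mean. Within one class its absolute value is at most $\epsilon/4$. So $E_NZ_x\ge\epsilon/8$ throughout $R$. ∎

### 3.3 Practical considerations

**Reusing the sample.** The deviation $\Delta_N$ does not depend on $f_1$. One sample of the size in Theorem 1 therefore yields $2\epsilon$-optimal solutions for all first-stage prices, including prices chosen after the sample is seen.

**Additional first-stage structure.** The same guarantee holds with nonlinear first-stage costs or with allocations restricted to a subset of $X$, as long as $q$ is measured on all of $X$.

## 4 Evaluation of the bounds

We now construct matching examples. Throughout, $n$ is sufficiently large, and isolated terminals are added when needed to reach exactly $n$.

The unreliable links $e_{i,t}$ of the main examples form a table with $h$ rows and $L\ge h$ columns. In each configuration, all failed links lie in one row. For $\tau\in\{1,\dots,L\}^h$, let $I_\tau(s)=1$ if some link $e_{i,\tau_i}$ fails, and $I_\tau(s)=0$ otherwise. We will use only $O(h)$ terminals to make each of the $L^h$ functions $I_\tau$ the loss of some allocation.

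### 4.1 Example

Let $L=h=\lfloor(n-2)/6\rfloor$. The *core* $V$ consists of nodes $a_i,b_i$ for $1\le i\le h$, and nodes $v_1,\dots,v_{h+1}$. Every core node has its own producer, with return price $0$, and its own consumer, with return price $1$. The links are:

- a link of capacity $h$ for every ordered pair of distinct core nodes;
- links $v_{t+1}\to v_t$ of infinite capacity;
- for each $(i,t)$, two new regular nodes $u,w$, a path $v_t\to u\to w\to v_{t+1}$ of unit capacities, and links $u\to a_i$ and $b_i\to w$ of infinite capacity.

Only the middle links $e_{i,t}=(u,w)$ are unreliable. Every terminal capacity is one more than the sum of the finite link capacities. Infinite capacities can then be replaced by the total producer capacity without changing any flow value. The network has $O(n^2)$ links and polynomially bounded integer capacities.

Let $\rho_s(A)$ be the minimum capacity of a cut from $A\subseteq V$ to $V\setminus A$, and let $\rho$ be this function without failures. It is finite exactly when $A$ meets $v_1,\dots,v_{h+1}$ in an initial segment. We consider only such sets. Note that $\rho_s(\emptyset)=\rho_s(V)=0$.

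Minimizing over the sides of $u$ and $w$ shows that the gadget $(i,t)$ contributes

$$\mathbf 1[v_t\in A,\ a_i\notin A]+\mathbf 1[b_i\in A,\ v_{t+1}\notin A]+\mathbf 1[e_{i,t}\text{ works}]\,\chi_{i,t}(A),$$

where $\chi_{i,t}(A)=\mathbf 1[a_i,v_t\in A;\ b_i,v_{t+1}\notin A]$. Hence

$$\rho_s(A)=\rho(A)-\sum_{e_{i,t}\text{ failed}}\chi_{i,t}(A).$$

For given $A$ and $i$, at most one $\chi_{i,t}(A)$ is nonzero. So $0\le\rho-\rho_s\le1$.

Let $z_v$ be the producer's allocation minus the consumer's allocation at $v$. Give both terminals at $v$ the first-stage price $1-p_v$. The max-flow min-cut theorem gives

$$f_2=z(V)-U_s(z),\qquad f_1+f_2=p\cdot z-U_s(z),\qquad U_s(z)=\max_A\,[z(A)-\rho_s(A)].$$

In particular, $q\le1$.

**Lemma 3** *For every $\tau$ there are feasible $z^\tau,\tilde z^\tau$ with coordinate sum zero such that $U_s(z^\tau)=I_\tau(s)$ and $U_s(\tilde z^\tau)=0$ for all $s$.*

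**Proof.** List $v_1,\dots,v_{h+1}$ in order. Insert each pair $a_i,b_i$, consecutively, between $v_{\tau_i}$ and $v_{\tau_i+1}$. Define $z^\tau$ by requiring $z^\tau(A)=\rho(A)$ for every prefix $A$ of this list.

Write $\rho(A)=\rho'(A)+h|A|(|V|-|A|)$, where $\rho'$ is the submodular cut function without the first group of links. Split $z^\tau=z'+z''$ accordingly. Edmonds' greedy inequality [14] gives $z'(A)\le\rho'(A)$ for all $A$. The $k$-th node of the list has $z''$-value $h(|V|+1-2k)$. Therefore

$$\rho(A)-z^\tau(A)\ge2h\quad\text{whenever }A\text{ is not a prefix}.$$

Let $P_i$ be the prefix ending at $a_i$. On prefixes, $\chi_{i,t}(A)=1$ exactly when $A=P_i$ and $t=\tau_i$. This proves $U_s(z^\tau)=I_\tau(s)$.

Obtain $\tilde z^\tau$ by subtracting $1$ at every $a_i$ and adding $1$ at every $b_i$. This lowers each $z(P_i)$ by $1$, leaves the other prefixes unchanged, and raises any $z(A)$ by at most $h$. Hence $U_s(\tilde z^\tau)=0$. ∎

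### 4.2 Lower bounds

Put $\ell=\lfloor\frac18\log_2L\rfloor$. For $k\ge1$ independent uniform signs,

$$P\Big(\sigma_1+\dots+\sigma_k\ge\sqrt{k\min(k,\ell)/8}\Big)\ge L^{-1/2}.\tag{5}$$

To see this, split the signs into $\min(k,\ell)$ nearly equal blocks. By the Paley–Zygmund inequality and symmetry, a block of size $b$ has sum at least $\sqrt b/2$ with probability at least $1/16$. All blocks do so with probability at least $16^{-\ell}$.

**One sample for all allocations.** The next result matches Theorem 1.

**Theorem 3** *Let $N\ge1$.*

- *The network of Section 4.1 has a failure distribution with the following property. With probability at least $1/2$, there are first-stage prices in $[0,1]$, depending on the sample, at which every maximizer of $Q_N$ has regret at least $c\min\{1,\sqrt{n\log n/N}\}$. On this event $\Delta_N$ is at least half as large.*
- *For every integer $\Lambda\ge1$ there is a costed instance with $n$ terminals and $q\le1$ in which $\Delta_N\ge c\min\{1,\sqrt{n\log(n\Lambda)/N}\}$ with probability at least $1/2$.*

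**Proof.** In any table with $L\ge h$, choose a row uniformly and fail each of its links independently with probability $1/2$. Then $EI_\tau=1/2$ for all $\tau$.

Let $N_i$ count the samples in row $i$. Record $+1$ for a working link and $-1$ for a failed link. By (5), except with probability $he^{-\sqrt L}\le1/4$, every row $i$ has a column $\tau_i$ whose sum is at least $\sqrt{N_i\min(N_i,\ell)/8}$.

Also $E\sum_iN_i^2/N\le1+N/h$. By two applications of Markov's inequality, with probability at least $3/4$, at least half of the samples lie in rows with $N_i\le8(1+N/h)$. On both events,

$$D:=EI_\tau-E_NI_\tau\ge\frac1{2N}\sum_i\sqrt{\frac{N_i\min(N_i,\ell)}8}\ge c\min\Big\{1,\sqrt{\frac{h\ell}N}\Big\}.\tag{6}$$

For the first claim, associate with each $s$ a distribution $\mu_s$ on the prefixes from Lemma 3. If $I_\tau(s)=1$, let $\mu_s$ be concentrated on $P_i$, where $i$ is the row of $s$. Otherwise let it give positive mass to every prefix, with total mass $D/2$ on $P_1,\dots,P_h$. Set

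$$p=E_N\,E_{A\sim\mu_s}\mathbf 1_A\in[0,1]^V.$$

Each $A$ in the support of $\mu_s$ attains the maximum defining $U_s(z^\tau)$. Thus

$$U_s(z)\ge U_s(z^\tau)+(z-z^\tau)(A).$$

Averaging shows that $z^\tau$ maximizes $Q_N$. Any other maximizer must give equality throughout. Some sampled $s$ has $I_\tau(s)=0$, so $(z-z^\tau)(A)$ then has the same value on all prefixes, including the empty one. This forces $z=z^\tau$.

The quantity $p\cdot(z^\tau-\tilde z^\tau)$ is the total mass placed on $P_1,\dots,P_h$, which is at most $E_NI_\tau+D/2$. By Lemma 3, $Q(\tilde z^\tau)-Q(z^\tau)\ge D/2$. The regret of a sample optimum never exceeds $2\Delta_N$, so the first claim follows.

The second claim follows from the first when $\Lambda\le3n$. Otherwise take $h=\lfloor n/2\rfloor$ disjoint producer–consumer pairs with return prices $0$ and $\Lambda$. Let $L=\lfloor\Lambda/3\rfloor$, give the terminals capacity $2L$, and join each pair by $L$ parallel Wheatstone bridges.

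Bridge $t$ starts with a link of capacity $2$ and cost $3(t-1)$ from the producer to a node $o$. It continues with five links of unit capacity:

- $o\to u$, $u\to w$ and $w\to\text{consumer}$, of cost $0$;
- $o\to w$ and $u\to\text{consumer}$, of cost $1$.

The link $u\to w$ is $e_{i,t}$. Above $3(t-1)$, the two units through the bridge have marginal costs $0,2$ if this link works and $1,1$ if it fails.

All marginal costs are below $\Lambda$, so the bridges fill in order. A failure matters only in a partly filled bridge, and changes its cost by at most $1$. Hence $q\le1$. When both terminals of each pair $i$ are allocated $2\tau_i-1$, the function $f_2$ equals a constant minus $I_\tau(s)$. Now apply (6). ∎

**One price vector.** The next result matches Theorem 2. Its first part realizes in a network Feldman's idea [4] of a solution that loses only on unsampled outcomes. Its second part is a standard coin-testing argument.

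**Theorem 4** *For every $N\ge1$ there is a basic instance with $n$ terminals, $q\le1$ and prices fixed before sampling, in which, with probability at least $1/7$, some maximizer of $Q_N$ has regret at least*

$$c\min\Big\{1,\ \sqrt{\frac nN}+\frac{n\log n}N\Big\}.$$

**Proof.** We give one instance for each term and use the worse of the two.

In the network of Section 4.1, take $p_v=1/2$ for all $v$. Since $U_s(z)\ge\max\{0,z(V)\}$, the value $f_1+f_2$ is never positive. By Lemma 3, $\max Q=0$.

Label the columns by vectors $\sigma^t\in\{\pm1\}^\ell$, using every vector at least once. For $b\le\ell$, let configuration $s_{i,b}$ fail the links $e_{i,t}$ with $\sigma^t_b=1$. Give each $s_{i,b}$ probability $\beta=\min\{1/(h\ell),1/(4N)\}$, and otherwise let nothing fail.

By Markov's inequality, with probability at least $1/2$, at least half of the $s_{i,b}$ are unsampled. Choose $\tau$ so that $I_\tau$ is the indicator of the unsampled ones. Then $Q_N(z^\tau)=0$, so $z^\tau$ is a sample optimum. Its regret is at least $\beta h\ell/2\ge c\min\{1,n\log n/N\}$.

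For the other term, take $h=\lfloor n/3\rfloor$ disjoint components. Each has one producer linked to two consumers, $+$ and $-$, and all capacities are $1$. Both prices of the producer are $0$. The consumers have first-stage price $1/2$ and return price $1$.

Put $\gamma=\min\{1/2,\sqrt{h/(8N)}\}$. Choose a component uniformly. Fail its $+$ link with probability $(1+\gamma)/2$, and otherwise fail its $-$ link. Only one unit link fails, so $q\le1$.

In each component it is optimal to allocate $1$ to the producer. If the two links have empirical failure frequencies $\phi_+,\phi_-$, the sample objective is

$$\tfrac12(x_++x_-)-\phi_+x_+-\phi_-x_--(1-\phi_+-\phi_-)(x_++x_--1)_+ .$$

The choice $(x_+,x_-)=(1,0)$ maximizes it whenever $\phi_+\le\phi_-$, and contributes regret $\gamma/h$.

For $\gamma=0$ this event would have probability at least $1/2$. The observations in one component have relative entropy at most $N\gamma^2/h$ from that case. By Pinsker's inequality, the event has probability at least $1/4$. The expected number of such components is thus at least $h/4$. With probability at least $1/7$ there are at least $h/8$ of them, and the regret is then at least $\gamma/8$. ∎

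**Selected and weighted configurations.** One might hope to remove $\log n$ by importance sampling or scenario reduction. For moderate accuracies this is impossible if the configurations are taken from $S$.

**Theorem 5** *Let $n^{-1/8}\le\epsilon\le1/32$. The network of Section 4.1 has a failure distribution with $q\le1$ such that any real weights $(w_s)_{s\in S}$ satisfying*

$$\max_{x\in X}\Big|\sum_sw_sf_2(x,s)-Ef_2(x,s)\Big|\le\epsilon$$

*have at least $c\,n\log n/\epsilon^2$ nonzero entries.*

**Proof.** Let $k$ be the largest even integer below $\ell/(256\epsilon^2)$. Then $2\ell\le k\le h^{1/3}$.

The epsilon-net theorem [15] provides $O((k/\alpha)\log(1/\alpha))$ points of $\{\pm1\}^k$ that meet every half-space of uniform measure at least $\alpha$. Naszódi [16] uses this device to approximate convex bodies. For $\alpha=1/(2\sqrt h)$ the number of points is at most $h/2$. Label the columns by these points and their negatives, with repetitions if necessary. Define $s_{i,b}$ as in Theorem 4, now for $b\le k$, each with probability $1/(hk)$.

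Suppose that at most $hk/4$ weights are nonzero. If a configuration has several labels, put its weight on one of them. Define $\xi_{i,b}=1/(hk)-w_{i,b}$. At least $h/2$ rows have at least $k/2$ zero weights. In such a row, apply (5) to $k/2$ of these coordinates and symmetry to the rest. This shows that the half-space

$$\Big\{\sigma:\ \xi_i\cdot\sigma\ge\frac1{4h}\sqrt{\ell/k}\Big\}$$

has measure at least $\alpha$. It therefore contains a column label $\sigma^{\tau_i}$. In every other row, choose a label with $\xi_i\cdot\sigma^{\tau_i}\ge0$.

Let $\tau'$ select the opposite labels. Since $f_2=-I_\tau$ at $z^\tau$, the signed approximation errors at $z^\tau$ and $z^{\tau'}$ differ by

$$\sum_i\xi_i\cdot\sigma^{\tau_i}\ge\tfrac18\sqrt{\ell/k}>2\epsilon.$$

This is a contradiction. So more than $hk/4\ge c\,n\log n/\epsilon^2$ weights are nonzero. ∎

## 5 Conclusions

For the transportation problem of [1], the factor $\log(dK/\epsilon)$ can be replaced by $\log n$. It cannot be reduced further if one sample must serve all allocations or all first-stage prices. At a single price vector, the logarithm survives only in a term of order $1/\epsilon$. With integer link costs, the worst-case cost of evaluation also depends on the price range, but still not on capacities.

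Our lower bounds use dependent failures and make no claim about independent ones. Theorem 4 also allows unfavorable tie-breaking. For general convex problems, Burla and Livni [17] show that all sample optima can fail. We do not know whether a suitable tie-breaking rule removes the $n\log n$ term in networks.
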